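\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathsf V}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Local Dimension for Gaussian Fields:\\Stable Algorithms, Exact Thresholds, and Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest value that a stable algorithm can find in a smooth Gaussian field with isotropic increments, $\E(X_x-X_y)^2=\psi(|x-y|^2)$, on a convex body $K\subset\R^n$. Stable means Lipschitz in the field. The answer is the value of a convex program: correlate a point of $K$ with a Brownian motion, while committing to that point at a speed set by $\psi$. The upper bound holds for every $K$ and is dimension-free. An incremental gradient method attains it, with leading constant one, whenever the Gaussian width of $K$ is $n^{1/2-o(1)}$ times its diameter. No symmetry or product structure of $K$ is assumed.

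We then prove a majorizing-measure theorem for this threshold. Up to universal constants, it is the largest $\mu$-average, over priors $\mu$, of the pointwise functional
\[
\Psi_\mu(x)=\int_0^{\operatorname{diam}K}\sqrt{\psi'(r^2)\,\log\frac{\mu(B(x,2r))}{\mu(B(x,r))}}\;dr .
\]
The maximum of the field is governed by ball masses, and the value reached by stable algorithms is governed by local dimension. The two are comparable for power-like variograms and can differ by an unbounded factor for the squared-exponential kernel.
\end{abstract}

\tableofcontents

\section{Introduction and Main Results}

Generic chaining expresses the expected maximum of a Gaussian field through the masses that a prior gives to balls \citep{fernique,tal87}. \citet{xu} refines the upper bound to a pointwise envelope, which \citet{hu} extend to mixed tails. Xu also proposes to measure a field at the output of a concrete algorithm, and raises the question of algorithmic robustness. In the hub--cloud example of that paper, the algorithmic value is set by local geometry and lies far below the maximum.

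That example concerns one decoder on one set. We ask the question for all robust algorithms at once. Which pointwise complexity describes the best value available to an algorithm whose output moves little when the field is perturbed? We answer it for fields with isotropic increments on convex sets, first by an exact variational formula and then by a geometric one.

Exact thresholds for Lipschitz algorithms are known for mean-field spin glasses on the sphere, the cube and products of spheres. The algorithms are due to \citet{subag}, \citet{montanari} and \citet{ams}. The matching obstruction is the branching overlap gap property of \citet{hs22,hs23}; see \citet{gamarnik} for its predecessors. Those formulas use the symmetry of the domain to reduce to a problem of bounded dimension. A general convex body allows no such reduction.

\subsection{Main threshold theorem}

Let $K\subset\R^n$ be compact and convex, with diameter one and $0\in K$. The letter $G$, with any decoration, denotes a standard Gaussian vector. The width $w:=\E\max_{x\in K}\ip Gx$ satisfies $(2\pi)^{-1/2}\le w\le\sqrt n$. Fix a nonzero function
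\begin{equation}\label{eq:psi}
\psi(u)=au+\int_0^\infty(1-e^{-\lambda u})\,\varsigma(d\lambda),
\qquad a\ge0,\quad \varsigma\ge0,\quad \int(\lambda+\lambda^3)\,\varsigma(d\lambda)<\infty .
\end{equation}
Apart from the moment condition, these are all the continuous radial variograms that exist in every dimension \citep{schoenberg}. The derivative $\psi'$ is positive and nonincreasing. Put $\tau_*:=\psi'(0)$ and $\kappa:=|\psi''(0)|=\sup|\psi''|$.

Write the field as $X_x=\ip Z{\varphi(x)}$. Here $Z$ is a sequence of independent standard Gaussians, and $\varphi:\R^n\to\ell^2$ satisfies $\varphi(0)=0$ and $\|\varphi(x)-\varphi(y)\|^2=\psi(|x-y|^2)$. An algorithm is a measurable $K$-valued function $A$ of $Z$ and an independent seed. It is \emph{$L$-stable} if, for every seed,
\[
|A(z+h)-A(z)|\le L\|h\|\qquad(z\in\R^{\mathbb N},\ h\in\ell^2).
\]
It may read the whole field and use unlimited computation. Define
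\[
\ALG_L:=\sup_{A\ L\text{-stable}}\E X_{A(Z)},\qquad \OPT:=\E\max_{x\in K}X_x .
\]

Let $(W_\tau)_{0\le\tau\le\tau_*}$ be a Brownian motion in $\R^n$, with filtration $(\mathcal F_\tau)$. A \emph{control} is an $\mathcal F_{\tau_*}$-measurable point $\xi\in K$. Its residual variance is $\Var_\tau\xi:=\E|\xi-\E[\xi\mid\mathcal F_\tau]|^2$. Set
\begin{equation}\label{eq:V}
\V=\V(K,\psi):=\sup\Bigl\{\E\ip{W_{\tau_*}}\xi:\ \psi'(2\Var_\tau\xi)\ge\tau\ \text{ for all }\tau\in[0,\tau_*]\Bigr\}.
\end{equation}
Controls that satisfy these constraints are called \emph{admissible}.

\begin{theorem}[Exact threshold for stable algorithms]\label{thm:exact}
For every $\psi$ and $\eps>0$ there are $\delta>0$, $k\in\mathbb N$ and $C_*<\infty$ such that the following hold for all $n$ and $K$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $L\le\delta$, then $\ALG_L\le(1+\eps)\V$.
\item If $w\ge C_*$ and $L\ge C_*w^{-1}(\sqrt n/w)^k$, then $\ALG_L\ge(1-\eps)\V$.
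\end{enumerate}
In particular, $\ALG_L=(1+o(1))\V$ when $w\asymp\sqrt n$ and $n^{-1/2}\ll L\ll1$. The same holds when $w=n^{1/2-o(1)}$ and $L=n^{-\beta}$ for a fixed $\beta\in(0,1/2)$.
\end{theorem}

By Urysohn's inequality, $w\asymp\sqrt n$ for every body that fills an $e^{-O(n)}$ fraction of the unit ball. This includes the rescaled $\ell_p$ and Schatten balls with $p\ge2$. The $O(1)$-Lipschitz algorithms of the spin-glass literature correspond to $L=O(n^{-1/2})$.

\paragraph{Remark (meaning of the constraint).}
Suppose that an algorithm has determined its output up to variance $v$. Two possible outputs are then at squared distance about $2v$, and their gradients share a component of variance $\psi'(2v)$ per coordinate. Formula \eqref{eq:V} says that this shared component is all that a stable algorithm can exploit at that stage.

\subsection{Main local-dimension theorem}

For a finitely supported prior $\mu$ on $K$ and a point $x$ of its support, define
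\[
\dim_\mu(x,r):=\log\frac{\mu(B(x,2r))}{\mu(B(x,r))},\qquad
\Psi_\mu(x):=\int_0^1\sqrt{\psi'(r^2)\dim_\mu(x,r)}\,dr,
\]
where balls are closed and Euclidean. Let $\Gamma:=\sup_\mu\int\Psi_\mu\,d\mu$.

\begin{theorem}[Majorizing measures for stable algorithms]\label{thm:dim}
There are universal constants $0<c<C<\infty$ with the following property. For every $\psi$ there is $w_\psi<\infty$ such that, for all $n$ and all $K$ with $w\ge w_\psi$,
\[
c\,\Gamma\le\V\le C\,\Gamma .
\]
\end{theorem}

\paragraph{Remark (comparison with the classical functional).}
In its averaged form \citep[Chapter~3]{tal21}, the majorizing-measure theorem gives
\begin{equation}\label{eq:opt}
\OPT\asymp\sup_\mu\int\mu(dx)\int_0^1\sqrt{\log\frac1{\mu(B(x,r))}}\;d\sqrt{\psi(r^2)} .
\end{equation}
Since $\log(1/\mu(B(x,r)))=\sum_{i\ge0}\dim_\mu(x,2^ir)$, the maximum can spend the entropy of all coarser scales on the variance present at scale $r$. A stable algorithm can spend only the entropy of scale $r$ itself.

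\subsection{Separating examples and a criterion for no gap}

Let $N(K,h)$ be the covering number of $K$ at radius $h$. Let $w_K(h)$ be the supremum over $x\in K$ of the Gaussian width of $K\cap B(x,h)$.

\begin{theorem}[Separation of local and global scales]\label{thm:sep}
The following hold with universal constants.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $u\psi'(u)\ge\alpha\psi(u)$ on $(0,1]$ for some $\alpha>0$, then $\OPT\le C\alpha^{-3/2}\,\Gamma$ for every $K$.
\item Let $\psi_h(u)=2(1-e^{-u/(2h^2)})$, $0<h\le1$, be the variogram of the unit-variance squared-exponential kernel. For every $K$,
\[
\V\asymp w_K(h)/h,\qquad \V\le2\sqrt n,\qquad \OPT\ge c\sqrt{\log N(K,h)} .
\]
\item Let $K=B(0,1/2)$ and $h=2^{-J}$ with $J\in\mathbb N$. There is $\psi$ with $\psi_h\le\psi\le2\psi_h$ such that $\V(K,\psi)\ge c\sqrt{Jn}$ for all large $n$.
\end{enumerate}
\end{theorem}

On the ball, part (ii) gives a gap of at least $c\sqrt{\log(1/h)}$ for small $h$. By part (iii), two fields whose canonical metrics agree within a factor $\sqrt2$ can have thresholds that differ by any factor. No formula for the threshold can therefore be bi-Lipschitz invariant, as \eqref{eq:opt} is.

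\paragraph{Relationship to earlier methods.}
We borrow the tree of correlated replicas from \citet{hs22}, and the tangent-line comparison is a Sudakov--Fernique version of the bound of \citet{guerra}. Building the output as a martingale driven by gradients, and optimizing it by stochastic control, follows \citet{montanari} and \citet{ams}. We analyze the algorithm by the conditioning method of \citet{bolthausen}. The main new observation is that, for radial kernels, the control problem is convex on every convex body and has Lipschitz near-optimizers. This takes the place of symmetry. Our fields do not include all mixed $p$-spin models, so Theorem~\ref{thm:exact} does not subsume those results.

The closest analogue of Theorem~\ref{thm:dim} that we know is the query threshold of \citet{abm} for the continuous random energy model on a binary tree. Theorem~\ref{thm:sep}(i) extends to curved variograms the principle that local and global entropy give comparable entropy integrals \citep{pz}. For the ground state of fields with isotropic increments on product sets, see \citet{klimovsky}.

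\subsection{Organization}

Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:exact}. Section~\ref{sec:dim} proves Theorem~\ref{thm:dim}, and Section~\ref{sec:sep} proves Theorem~\ref{thm:sep}. The constants $c,C$ are universal, while $C_*$ may depend on $\psi$ and $\eps$.

\section{Proof of Algorithmic Upper Bound}\label{sec:upper}

We often use the Gaussian Poincar\'e inequality: an $\ell$-Lipschitz real function of standard Gaussians has variance at most $\ell^2$. Combined with the Sudakov--Fernique inequality and $\psi(u)\le\tau_*u$, it gives
\begin{equation}\label{eq:crude}
\bigl\|\max_K|\ip Gx|\bigr\|_2\le Cw,\qquad \bigl\|\max_K|X_x|\bigr\|_2\le C\sqrt{\tau_*}\,w .
\end{equation}
Every control has $2\Var_\tau\xi\le1$, because $K$ has diameter one. Hence the maximizer of $\ip{W_{\psi'(1)}}{\cdot}$ over $K$ is admissible, and
\begin{equation}\label{eq:Vw}
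\V\ge\sqrt{\psi'(1)}\,w .
\end{equation}
It therefore suffices to prove Theorem~\ref{thm:exact} with additive errors $C\eps w$.

\begin{lemma}[Time shift]\label{lem:shift}
For every control $\xi$ and $\eta\in[0,\tau_*]$ there is an $\mathcal F_{\tau_*-\eta}$-measurable control $\xi'$ with
\[
\Var_\tau\xi'\le\Var_{\tau+\eta}\xi\quad(\tau\le\tau_*-\eta),\qquad
\E\ip{W_{\tau_*}}{\xi'}\ge\E\ip{W_{\tau_*}}\xi-\sqrt\eta\,w .
\]
\end{lemma}

\begin{proof}
Put $W'_\tau=W_{\tau+\eta}-W_\eta$, and regard $\xi'=\E[\xi\mid W']\in K$ as a functional of the Brownian motion $W'$. Conditioning on $W'$ is a contraction in $L^2$, and it sends $\E[\xi\mid\mathcal F_{\tau+\eta}]$ to a function of $W'|_{[0,\tau]}$. This gives the first inequality. The loss in value is $\E\ip{W_\eta}\xi\le\sqrt\eta\,w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Choose $k\ge2$ so that $\eta:=\tau_*/k\le\eps^2/2$. Choose $b\ge2$ so that $16\kappa/\sqrt{b-1}\le\eta$, and put $M=b^k$. Then choose $\gamma>0$ so that
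\[
2\kappa\gamma\le\eta,\qquad \sqrt{\kappa\gamma M}+3\sqrt\kappa M\gamma\le\eps .
\]
Let $A$ be $L$-stable. By fixing the seed we may assume that $A$ is deterministic.

\paragraph{A tree of replicas.}
For copies $Z,Z'$ with correlation $s\in[0,1]$, let $D(s)=\E|A(Z)-A(Z')|^2$. By the Hermite expansion of $A$, the function $D$ is continuous and nonincreasing, and $D(1)=0$. So there are $0=s_0<\dots<s_k=1$ with
\[
s_j\,\psi'(D(s_j))=j\eta .
\]
For leaves $u,u'\in[b]^k$, let $u\wedge u'$ be the length of their common prefix, and put $D_{uu'}=D(s_{u\wedge u'})$. Attach an independent copy $Y^{u|j}$ of $Z$ to each prefix $u|j$, and set
\[
Z^u=\sum_{j=1}^k\sqrt{s_j-s_{j-1}}\;Y^{u|j},\qquad
F(\mathbf x)=\frac1M\sum_u\ip{Z^u}{\varphi(x^u)}\quad(\mathbf x\in K^M).
\]
Let $\mathcal C$ be the set of $\mathbf x\in K^M$ such that $\bigl||x^u-x^{u'}|^2-D_{uu'}\bigr|\le\gamma$ for all $u,u'$.

The variable $|A(Z^u)-A(Z^{u'})|^2$ has mean $D_{uu'}$ and is $4L$-Lipschitz in the $Y$'s. Hence $(A(Z^u))_u\notin\mathcal C$ with probability at most $16M^2L^2/\gamma^2$. If $\delta$ is small enough and $L\le\delta$, then $\mathcal C$ is nonempty, and \eqref{eq:crude} and Cauchy--Schwarz give
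\begin{equation}\label{eq:toC}
\E X_{A(Z)}\le\E\max_{\mathcal C}F+\eps w .
\end{equation}

\paragraph{Comparison with a linear field.}
Take $\mathbf x,\mathbf y\in\mathcal C$. Write $h^u=x^u-y^u$, $p=|x^u-x^{u'}|^2$ and $q=|y^u-y^{u'}|^2$. The average of $|x^u-y^{u'}|^2$ and $|y^u-x^{u'}|^2$ equals $\frac{p+q}2+\ip{h^u}{h^{u'}}$. Bounding the concave function $\psi$ by its tangent at $\frac{p+q}2$ gives
\begin{align*}
\ip{\varphi(x^u)-\varphi(y^u)}{\varphi(x^{u'})-\varphi(y^{u'})}
&=\tfrac12\bigl[\psi(|x^u-y^{u'}|^2)+\psi(|y^u-x^{u'}|^2)-\psi(p)-\psi(q)\bigr]\\
&\le\psi'\bigl(\tfrac{p+q}2\bigr)\ip{h^u}{h^{u'}}+\tfrac\kappa8(p-q)^2\\
&\le\psi'(D_{uu'})\ip{h^u}{h^{u'}}+\kappa\gamma|h^u||h^{u'}|+\kappa(p-q)^2 .
\end{align*}
Multiply by $s_{u\wedge u'}/M^2$ and sum over $u,u'$. It follows that the increments of $F$ on $\mathcal C$ are dominated in $L^2$ by those of
\[
\frac1M\sum_u\ip{W^u}{x^u}
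+\sqrt{\frac{\kappa\gamma}M}\sum_u\ip{\widetilde G^u}{x^u}
+\frac{\sqrt\kappa}M\sum_{u,u'}g_{uu'}\bigl(|x^u-x^{u'}|^2-D_{uu'}\bigr).
\]
Here $W^u=\sqrt\eta\sum_{j=1}^kG^{u|j}$, and the $G^{u|j}$, $\widetilde G^u$ and scalars $g_{uu'}$ are independent standard Gaussians. The last two terms have expected maxima at most $\sqrt{\kappa\gamma M}\,w$ and $\sqrt\kappa M\gamma$. By Sudakov--Fernique,
\begin{equation}\label{eq:linear}
\E\max_{\mathcal C}F\le\E\max_{\mathbf x\in\mathcal C}\frac1M\sum_u\ip{W^u}{x^u}+\eps w .
\end{equation}

\paragraph{From the tree to a control.}
Choose a measurable maximizer $\mathbf x$ on the right of \eqref{eq:linear}. Conjugate it by an independent uniform automorphism of the tree, so that its joint law with the $G^{u|j}$ is invariant. Write $\mathbf G^u=(G^{u|j})_{j\le k}$. Then $\E[x^u\mid\mathbf G^u]=f(\mathbf G^u)$ for a single function $f$, which is $K$-valued by convexity. The expected maximum equals $\E\ip{W^u}{f(\mathbf G^u)}$.

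Fix $u$ and $j<k$. Take leaves $u_1,\dots,u_{b-1}$ that split from $u$ at depth $j$ through distinct children. The spaces of functions of $(\mathbf G^u,\mathbf G^{u_i})$ with zero mean given $\mathbf G^u$ are mutually orthogonal. Bessel's inequality and symmetry therefore give
\[
\bigl\|\E[x^u\mid\mathbf G^u,\mathbf G^{u'}]-f(\mathbf G^u)\bigr\|_2\le(b-1)^{-1/2}\qquad\text{whenever }u\wedge u'=j .
\]
The same holds with $u$ and $u'$ exchanged. Thus
\[
\E|f(\mathbf G^u)-f(\mathbf G^{u'})|^2\le\Bigl(\|x^u-x^{u'}\|_2+\frac2{\sqrt{b-1}}\Bigr)^2\le D(s_j)+\gamma+\frac8{\sqrt{b-1}} .
\]
Let $\xi$ be $f$ evaluated at the normalized increments of $W$ over the $k$ intervals of length $\eta$. The left side above is $2\Var_{j\eta}\xi$. Hence
\[
\psi'(2\Var_{j\eta}\xi)\ge\psi'(D(s_j))-\eta\ge(j-1)\eta .
\]
By monotonicity, $\psi'(2\Var_\tau\xi)\ge\tau-2\eta$ for all $\tau$. Lemma~\ref{lem:shift}, with shift $2\eta$, now produces an admissible control. So the expected maximum on the right of \eqref{eq:linear} is at most $\V+\eps w$. With \eqref{eq:toC}, this gives $\E X_{A(Z)}\le\V+3\eps w$.
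\end{proof}

\section{Proof of Algorithmic Lower Bound}\label{sec:lower}

We first show that \eqref{eq:V} has Lipschitz near-optimizers. We then extract from the field the Gaussian vectors that drive such a control. Put
\[
\bar v(\tau):=\max\{v\in[0,1/2]:\psi'(2v)\ge\tau\}.
\]
Admissibility means $\Var_\tau\xi\le\bar v(\tau)$ for all $\tau$, and $\bar v(\tau)>0$ for $\tau<\tau_*$.

\begin{lemma}[Lipschitz control]\label{lem:control}
Let $k\ge1$ satisfy $\eta:=\tau_*/(k+1)\le\eps^2$. There is $f:(\R^n)^k\to K$, with Lipschitz constant at most $\sqrt{\tau_*}/(2\eps w)$, such that the following holds. For independent $G_1,\dots,G_k$, put $f=f(G_1,\dots,G_k)$ and $m_j=\E[f\mid G_1,\dots,G_{j-1}]$. Then
\[
\E|f-m_j|^2\le\bar v(j\eta)\quad(1\le j\le k),\qquad
\sqrt\eta\sum_j\E\ip{G_j}f\ge\V-2\eps w .
\]
\end{lemma}

\begin{proof}
Shift an admissible control by $\eta$, using Lemma~\ref{lem:shift}. Then condition it on the normalized increments $G_j$ of $W$ over $[(j-1)\eta,j\eta]$, $j\le k$. The result satisfies the $k$ variance constraints and loses at most $\eps w$ in value.

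Now maximize the strongly concave functional
\[
\sqrt\eta\sum_j\E\ip{G_j}f-\eps w\,\E|f|^2
\]
over $K$-valued $f\in L^2$ that satisfy these convex constraints. Since $|f|\le1$, the maximizer has the required value.

The function $f=0$ is strictly feasible, so there are Lagrange multipliers $\lambda_j\ge0$. Put $\Lambda=\eps w+\sum_j\lambda_j$, and let $\Pi_K$ be the Euclidean projection onto $K$. The first-order condition for the Lagrangian is
\[
f=\mathcal Tf:=\Pi_K\Bigl(\frac{\sqrt\eta}{2\Lambda}\sum_jG_j+\sum_j\frac{\lambda_j}\Lambda\,\E[f\mid G_1,\dots,G_{j-1}]\Bigr).
\]
The map $\mathcal T$ is a contraction of $L^2$ with ratio $1-\eps w/\Lambda$. It sends an $\ell$-Lipschitz function to one with Lipschitz constant at most $(\sqrt{\tau_*}/2+\ell\sum_j\lambda_j)/\Lambda$. For $\ell=\sqrt{\tau_*}/(2\eps w)$ this equals $\ell$. So $\mathcal T$ preserves the closed set of $\ell$-Lipschitz $K$-valued functions, and its unique fixed point lies in that set.
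\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Take $k,\eta,f,m_j$ from Lemma~\ref{lem:control}. Put $v_j=\E|f-m_j|^2$ and $t_j=\psi'(2v_j)$. Then $t_1\le\dots\le t_k$, $t_j\ge j\eta$, and $\E|m_i-m_j|^2=|v_i-v_j|$. We work in $\R^{n+k}\supset\R^n$, and $f$ ignores the last $k$ coordinates of each argument. A parameter $\gamma\in(0,1)$ will be chosen below.

\paragraph{Smoothed fields.}
In a larger Hilbert space $\mathcal H$, extend $\varphi$ to vectors $\varphi(y,v)$, for $y\in\R^{n+k}$ and $v\ge0$, so that $\varphi(x,0)=\varphi(x)$ and
\[
\ip{\varphi(y,v)}{\varphi(y',v')}=\tfrac12\bigl[\psi(v+|y|^2)+\psi(v'+|y'|^2)-\psi(v+v'+|y-y'|^2)\bigr].
\]
This kernel is positive semidefinite. By \eqref{eq:psi} it suffices to check $\psi(u)=u$, where it is $\ip y{y'}$, and $\psi(u)=1-e^{-\lambda u}$. In the second case it is the Gram kernel of $(e^{-\lambda v}\mathsf k_y-\mathsf k_0)/\sqrt2$, where $\ip{\mathsf k_y}{\mathsf k_{y'}}=e^{-\lambda|y-y'|^2}$. For the same reason the kernel $\psi'(v+v'+|y-y'|^2)$ is positive semidefinite. Extend $Z$ to an isonormal process on $\mathcal H$. The new coordinates form the seed.

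\paragraph{Coefficients.}
Let $\beta$ be a real Brownian motion. Regress its normalized increments on $(\beta_{t_i})_{i\le k}$:
\[
\eta^{-1/2}\bigl(\beta_{j\eta}-\beta_{(j-1)\eta}\bigr)=\sum_i\mathsf c_{ji}\beta_{t_i}+\zeta_j .
\]
Regression is linear interpolation, and $j\eta\le t_j$. So we can take $\mathsf c$ lower triangular, with $|\mathsf c_{ji}|\le\eta^{-1/2}$. If $\Xi$ is the covariance matrix of $\zeta$, then
\begin{equation}\label{eq:ideal}
\mathsf c\,\bigl(\min(t_i,t_l)\bigr)_{i,l}\,\mathsf c^\top+\Xi=I,\qquad \sum_i\mathsf c_{ji}t_i=\sqrt\eta .
\end{equation}
The second identity comes from the covariance with $\beta_{t_k}$.

Enlarging $\mathcal H$ again, take linear maps $E_j,S_j:\R^{n+k}\to\mathcal H$ whose ranges are orthogonal to every $\varphi(y,v)$, with
\[
E_i^*E_j=(\Xi+\gamma I)_{ij}\,I,\qquad S_i^*S_j=\delta_{ij}I,\qquad E_i^*S_j=0 .
\]

\paragraph{The algorithm.}
Suppose that $G_1,\dots,G_{j-1}$ have been computed. Put $y_j=m_j(G_1,\dots,G_{j-1})+\gamma e_{n+j}$. Let $J_j=D_y\varphi(y_j,v_j)$, so that $J_j^*Z$ is the gradient of a smoothed field at $y_j$. Let $P_j$ be the projection onto $\{y_1,\dots,y_j\}^\perp$. Define
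\[
u_{il}=v_i+v_l+|y_i-y_l|^2,\qquad
\Sigma=\mathsf c\,\bigl(\psi'(u_{il})\bigr)_{i,l}\,\mathsf c^\top+\Xi+\gamma I\succeq\gamma I .
\]
Let $\alpha$ be the inverse of the lower-triangular Cholesky factor of $\Sigma$. Its first $j$ rows depend only on $y_1,\dots,y_j$. Set
\begin{equation}\label{eq:alg}
R_j=\sum_{i\le j}\mathsf c_{ji}J_i+E_j,\qquad
Q_j=\sum_{i\le j}\alpha_{ji}R_iP_j+S_j(I-P_j),\qquad G_j=Q_j^*Z .
\end{equation}
After $k$ steps, let $x=f(G_1,\dots,G_k)\in K$.

\paragraph{Its value.}
Differentiating the kernel gives
\[
J_i^*J_l=\psi'(u_{il})I+2\psi''(u_{il})(y_i-y_l)(y_i-y_l)^\top .
\]
Thus $P_jR_i^*R_l=\Sigma_{il}P_j$ for $i,l\le j$, and so $Q_j^*Q_l=\delta_{jl}I$ for $l\le j$. The $Q_j$ are isometries with orthogonal ranges, and $Q_j$ is determined by $G_1,\dots,G_{j-1}$. By induction, given $G_1,\dots,G_j$, the process $Z$ is Gaussian with mean $\sum_{i\le j}Q_iG_i$ and covariance $I-\sum_{i\le j}Q_iQ_i^*$. In particular the $G_j$ are exactly independent standard Gaussian vectors.

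Put $p_i=\psi'(v_i+|x-y_i|^2)$ and $\theta=\alpha\mathsf c\,p$. Differentiating the kernel once gives $P_jJ_i^*\varphi(x)=p_iP_jx$ for $i\le j$. Hence $Q_j^*\varphi(x)=\theta_jP_jx$, and
\begin{equation}\label{eq:value}
\E X_x=\sum_j\E\bigl[\theta_j\ip{G_j}{P_jx}\bigr].
\end{equation}
The block matrix $\bigl(\begin{smallmatrix}\Sigma&\mathsf cp\\(\mathsf cp)^\top&\tau_*\end{smallmatrix}\bigr)$ is positive semidefinite, so $|\theta|^2\le\tau_*$ always.

By the Poincar\'e inequality, outside an event of probability $C_*/(\gamma w)^2$, all the variables $|m_i-m_l|^2$ and $|x-m_i|^2$ are within $\gamma$ of their means. In that case
\[
|\psi'(u_{il})-\min(t_i,t_l)|\le3\kappa\gamma,\qquad |p_i-t_i|\le3\kappa\gamma .
\]
For small $\gamma$, \eqref{eq:ideal} then gives $\|\Sigma-I\|\le C_*\gamma$ and $|\theta_j-\sqrt\eta|\le C_*\gamma$. Also $\|\ip{G_j}x\|_2\le Cw$ and $\E|(I-P_j)G_j|^2=j$. Substituting in \eqref{eq:value},
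\[
\E X_x\ge\V-2\eps w-C_*(\gamma w+1/\gamma),
\]
where $C_*$ does not depend on $\gamma$. Fix $\gamma$ small in terms of $\psi$ and $\eps$. For $w$ large enough, $\E X_x\ge\V-3\eps w$.

\paragraph{Its stability.}
Write $X^j_z(y)=\ip z{\varphi(y,v_j)}$ and define the seminorm
\[
\mathcal N(z)=\sum_j\Bigl(\sup_{|y|\le2}\bigl(|\nabla X^j_z(y)|+\|\nabla^2X^j_z(y)\|_{\rm op}\bigr)+|E_j^*z|+|S_j^*z|\Bigr).
\]
Set $\mathcal N(z)=\infty$ if one of the defining series fails to converge, in $C^2$ in the case of $X_z^j$. By the moment condition in \eqref{eq:psi}, the first three derivatives of $\varphi(\cdot,v)$ in unit directions are bounded by a constant that depends only on $\psi$. Hence $\mathcal N(h)\le C_*\|h\|$ for $h\in\mathcal H$. Dudley's entropy bound, on a product of two balls of $\R^{n+k}$, gives $\E\mathcal N(Z)\le C_*\sqrt n$.

Fix $H$ so large that replacing $x$ by any other point of $K$ on the event $\{\mathcal N(Z)>H\sqrt n\}$ costs at most $\eps w$. By Markov's inequality and \eqref{eq:crude}, $H$ can be chosen to depend only on $\psi$ and $\eps$.

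The Gram matrix of $y_1,\dots,y_j$ is at least $\gamma^2I$, and $\Sigma\succeq\gamma I$. So $P_j$ and the first $j$ rows of $\alpha$ are bounded $C_*$-Lipschitz functions of $y_1,\dots,y_j$. Suppose that $\mathcal N(z)$ and $\mathcal N(z+h)$ are at most $2H\sqrt n$, and let $\Delta$ denote the difference between the two runs. By \eqref{eq:alg} and Lemma~\ref{lem:control},
\[
|\Delta G_j|\le C_*\|h\|+C_*\sqrt n\,\max_{i\le j}|\Delta y_i|,\qquad
|\Delta y_j|\le\frac{C_*}w\max_{i<j}|\Delta G_i|,
\]
with $\Delta y_1=0$. It follows that $|\Delta x|\le C_*w^{-1}(\sqrt n/w)^k\|h\|$.

Finally, output $A=\chi x\in K$, where $\chi=\min\{1,(2-\mathcal N(Z)/(H\sqrt n))_+\}$ and $A=0$ when $\chi=0$. The cutoff $\chi$ is $(C_*/\sqrt n)$-Lipschitz. So $A$ has the stated stability everywhere, and $\E X_A\ge\V-4\eps w$.
\end{proof}

\section{Proof of Local-Dimension Theorem}\label{sec:dim}

We cut Brownian time into dyadic blocks and apply classical chaining to the linear field of each block. The following lemma is a form of the results of Fernique and Talagrand. We include its derivation from the standard statements.

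\begin{lemma}[Pointwise chaining for a linear field]\label{lem:classical}
Let $\nu$ be a probability measure with finite support $T\subset B(t_0,\Delta)$. Put $\Phi_\nu(t)=\int_0^{2\Delta}\sqrt{\log(1/\nu(B(t,r)))}\,dr$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\E\max_{t\in T}\bigl(\ip G{t-t_0}-C\Phi_\nu(t)\bigr)_+\le C\Delta$.
\item There is a coupling of $t\sim\nu$ with $G$ such that $\E\ip Gt\ge\bigl(c\int\Phi_\nu\,d\nu-C\Delta\bigr)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \citet[Lemma~2.3]{xu}, every $T'\subseteq T$ satisfies
\[
\E\max_{t\in T'}\ip G{t-t_0}\le C_1\Bigl(\max_{T'}\Phi_\nu+\Delta\Bigr)
\]
with $C_1$ universal. Apply this to each nonempty shell $\{(l-1)\Delta\le\Phi_\nu<l\Delta\}$, $l\ge1$, and let $\zeta_l$ be the centered maximum over that shell. With $C=2C_1+1$, the expression in (a) is at most $(\zeta_l-l\Delta)_++C\Delta$ on the shell. Gaussian concentration gives $\sum_l\E(\zeta_l-l\Delta)_+\le C\Delta$.

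(b) Let $\mathcal M\ge0$ be the largest value of $\E\ip Gt$ over couplings. Kantorovich duality gives $g:T\to\R$ with $\int g\,d\nu=\mathcal M$ and $\E\max_t(\ip Gt-g(t))=0$. Then $g\ge0$, and $T_l=\{g\le l\Delta\}$ has width at most $l\Delta$.

The majorizing-measure theorem \citep{tal87} provides priors $\pi_l$ with $\Phi_{\pi_l}\le Cl\Delta$ on $T_l$. The mixture $\pi=\sum_{l\ge1}2^{-l}\pi_l$ therefore has $\Phi_\pi\le C(g+\Delta)$ on $T$. Since $B(y,r)\subseteq B(t,2r)$ for $t\in B(y,r)$, Fubini's theorem gives
\[
\int\frac{\pi(B(t,r))}{\nu(B(t,2r))}\,\nu(dt)\le1 .
\]
Consequently $\int\Phi_\nu\,d\nu\le2\int\Phi_\pi\,d\nu+C\Delta\le C(\mathcal M+\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By \eqref{eq:Vw}, it suffices to prove $\V\le C\Gamma+C_*$ and $\Gamma\le C\V+C_*$, where $C_*$ depends only on $\psi$.

\paragraph{From a control to a prior.}
Apply Lemma~\ref{lem:control} with $\eps=\sqrt{\psi'(1)}/4$, so that $f$ has value at least $\V/2$. For integers $l\ge0$ with $2^l\le k$, put
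\[
\tau_l=2^l\eta,\qquad \rho_l=\sqrt{2\bar v(\tau_l)}\in(0,1],\qquad
Y_l=\sqrt\eta\sum_{2^l\le j<2^{l+1},\ j\le k}G_j .
\]
Then $\psi'(\rho_l^2)\ge\tau_l$. The vector $Y_l$ has variance at most $\tau_l$ per coordinate and is independent of $m_{2^l}$.

Round $f$ to a point $x$ of a finite net of $K$. Take the net so fine that $|x-f|\le\min_l\rho_l/8$ and the value changes by at most one. Let $\mu$ be the law of $x$. We have $\E|f-m_{2^l}|\le\rho_l/\sqrt2$, so the Poincar\'e inequality shows that $|x-m_{2^l}|>\rho_l$ has probability at most $C_*/w^2$. By \eqref{eq:crude}, this event contributes at most $C_*$ to $\E\ip{Y_l}{x-m_{2^l}}=\E\ip{Y_l}x$.

For the complementary event, condition on $m_{2^l}$. Apply Lemma~\ref{lem:classical}(a) to $\nu=\mu(\cdot\mid B(m_{2^l},2\rho_l))$. When $|x-m_{2^l}|\le\rho_l$,
\[
\Phi_\nu(x)\le4\int_0^{\rho_l}\sqrt{\log\frac{\mu(B(x,3\rho_l))}{\mu(B(x,r))}}\,dr\le8\int_0^{3\rho_l}\sqrt{\dim_\mu(x,r)}\,dr .
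\]
The second inequality holds because the logarithm is at most the sum of $\dim_\mu(x,2^ir)$ over those $i\ge0$ with $2^ir<3\rho_l$.

If $r\le3\rho_l$, then $\tau_l\le\psi'(r^2/9)$. So the sum of $\sqrt{\tau_l}$ over such $l$ is at most $4\sqrt{\psi'(r^2/9)}$. Summing over $l$ gives
\[
\frac\V2\le C\,\E\int_0^3\sqrt{\psi'(r^2/9)\dim_\mu(x,r)}\,dr+C_*
=3C\int\Psi_{\mu'}\,d\mu'+C_*,
\]
where $\mu'$ is the law of $x/3\in K$. Thus $\V\le C\Gamma+C_*$.

\paragraph{Successive refinement of a prior.}
Conversely, let $\mu$ be a finitely supported prior on $K$, and let $x\sim\mu$. For $g\ge0$,
\[
\int_0^1g(r)\,dr=\int_{1/100}^1\sum_{j\ge0}100^{-j}g(100^{-j}r_0)\,dr_0 .
\]
So it suffices to show, for each $r_0\in[1/100,1]$ and $r_j=100^{-j}r_0$, that
\begin{equation}\label{eq:goal}
\sum_{j\ge0}r_j\sqrt{\psi'(r_j^2)}\;\E\sqrt{\dim_\mu(x,r_j)}\le C\V+C\sqrt{\tau_*}.
\end{equation}
Group the indices into consecutive nonempty blocks $I_1,\dots,I_d$ such that $\tau_i\le\psi'(r_j^2)<2\tau_i$ on $I_i$, where now $\tau_1<\dots<\tau_d$ are powers of two. Let $R_i$ be the largest radius in $I_i$. Put $R_{d+1}=0$ and $\tau_0=0$.

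Set $U_{d+1}=x$. For $i=d,\dots,1$, draw $U_i$ from $\mu(\cdot\mid B(U_{i+1},4R_i))$. This is a Markov chain, and $|U_i-x|\le5R_i$. Hence $M_i:=\E[x\mid U_i]$ satisfies $|M_i-x|\le10R_i$. Let $\nu_i$ be the conditional law of $M_{i+1}$ given $U_i$. It is supported in $B(U_i,5R_i)$.

Given $x=y$, the law of $U_i$ has $\mu$-density at most $1/\mu(B(y,3R_i))$. Let $z_i$ be the unconditional $\mu$-density of $U_i$. For $j\in I_i$ and $y\in B(x,r_j)$, we have $B(y,3R_i)\supseteq B(x,2r_j)$. By Bayes' rule, the posterior mass of $B(x,r_j)$ given $U_i$ is therefore at most $e^{-\dim_\mu(x,r_j)}/z_i(U_i)$. Since $20R_{i+1}\le r_j/2$, this implies
\[
\nu_i\bigl(B(M_{i+1},r_j/2)\bigr)\le\frac{e^{-\dim_\mu(x,r_j)}}{z_i(U_i)} .
\]
Also $\mathbb P\{z_i(U_i)\le s\}\le s$ for $s>0$, so $\E\sqrt{\log_+(1/z_i(U_i))}\le1$. Take $\Delta=5R_i$ in the definition of $\Phi_{\nu_i}$, and integrate over the disjoint intervals $[r_j/4,r_j/2]$. This gives
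\begin{equation}\label{eq:block}
\E\,\Phi_{\nu_i}(M_{i+1})\ge\frac14\sum_{j\in I_i}r_j\,\E\sqrt{\dim_\mu(x,r_j)}-R_i .
\end{equation}

\paragraph{From the refinement to a control.}
Generate the same chain forwards, starting from $U_1$ independent of $W$. Let $G_i$ be the normalized increment of $W$ over $[\tau_{i-1},\tau_i]$. Given $U_i$, couple $M_{i+1}$ to $G_i$ by Lemma~\ref{lem:classical}(b). Then draw $U_{i+1}$ from its law given $(U_i,M_{i+1})$. All auxiliary randomness is independent of $W$. Each transition has the correct law given the entire past, so $\E\ip{G_i}x=\E\ip{G_i}{M_{i+1}}$.

Put $\xi=\frac18\E[x\mid W]\in K$. For $\tau\in[\tau_{i-1},\tau_i]$, the variable $\E[U_i\mid W]$ is $\mathcal F_\tau$-measurable. Thus $2\Var_\tau\xi\le\frac{50}{64}R_i^2$, and $\psi'(2\Var_\tau\xi)\ge\psi'(R_i^2)\ge\tau_i$. For $\tau\ge\tau_d$ the residual variance vanishes. So $\xi$ is admissible, and
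\[
\V\ge\frac18\sum_i\sqrt{\tau_i-\tau_{i-1}}\;\E\ip{G_i}{M_{i+1}} .
\]
For $j\in I_i$ we have $\tau_i-\tau_{i-1}\ge\psi'(r_j^2)/4$. Also $\sum_iR_i\le2$. Lemma~\ref{lem:classical}(b) and \eqref{eq:block} now give \eqref{eq:goal}.
\end{proof}

\section{Proof of Separation Theorem}\label{sec:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We treat the three parts in order.

\paragraph{Power-like variograms.}
Concavity gives $\alpha\le1$ and $d\sqrt{\psi(r^2)}\le\sqrt{\psi(r^2)}\,dr/r$. The hypothesis gives $\psi(4^{-i}r^2)\le4^{-i\alpha}\psi(r^2)$ for $r\le1$. Since $\dim_\mu(x,r)=0$ for $r\ge1$, the inner integral in \eqref{eq:opt} is at most
\[
\sum_{i\ge0}\int_0^1\sqrt{\dim_\mu(x,r)\,\psi(4^{-i}r^2)}\,\frac{dr}r
\le\sum_{i\ge0}2^{-i\alpha}\alpha^{-1/2}\,\Psi_\mu(x)\le C\alpha^{-3/2}\,\Psi_\mu(x).
\]

\paragraph{The squared-exponential kernel.}
Here $\tau_*=h^{-2}$, and admissibility reads $\Var_\tau\xi\le h^2\log(\tau_*/\tau)$. For $x\in K$, the maximizer of $\ip{W_{\tau_*/e}}\cdot$ over $K\cap B(x,h)$ is admissible. So $\V\ge e^{-1/2}w_K(h)/h$.

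Conversely, let $\xi$ be admissible and $l\ge1$. Put $m=\E[\xi\mid\mathcal F_{2^{-l}\tau_*}]$, and let $G$ be the normalized increment of $W$ over $[2^{-l}\tau_*,2^{1-l}\tau_*]$. By convexity,
\[
\ip G{\xi-m}\le\Bigl(1+\frac{|\xi-m|}h\Bigr)\max_{y\in K\cap B(m,h)}\ip G{y-m}.
\]
The two factors have $L^2$ norms at most $1+\sqrt l$ and $Cw_K(h)$. Summing with weights $2^{-l/2}/h$ gives $\V\le Cw_K(h)/h$.

Next write $\xi=\E\xi+\int\sigma_\tau\,dW_\tau$, and put $e(\tau)=\E\|\sigma_\tau\|_{\rm HS}^2$. Then $\Var_\tau\xi=\int_\tau^{\tau_*}e$, and $\E\ip{W_{\tau_*}}\xi=\E\int\operatorname{tr}\sigma_\tau\,d\tau\le\sqrt n\int\sqrt e$. By Cauchy--Schwarz and Fubini's theorem,
\[
\Bigl(\int_0^{\tau_*}\sqrt{e(\tau)}\,d\tau\Bigr)^2\le\int_0^{\tau_*}\frac{d\tau}{\sqrt\tau}\cdot\int_0^{\tau_*}\frac{\Var_\tau\xi}{2\sqrt\tau}\,d\tau\le\frac2h\cdot2h .
\]
Hence $\V\le2\sqrt n$. The bound on $\OPT$ is Sudakov's minoration, applied to a maximal $h$-separated subset of $K$.

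\paragraph{Equivalent metrics with different thresholds.}
Take $\psi=\psi_h+J^{-1}\sum_{l=1}^J\psi_{2^{-l}}$, which lies between $\psi_h$ and $2\psi_h$. Put $\tau_0=0$ and $\tau_l=4^l/(2J)$ for $1\le l\le J$. Let $G_l$ be the normalized increment of $W$ over $[\tau_{l-1},\tau_l]$, and define
\[
\xi=\Pi_K\Bigl(n^{-1/2}\sum_{l=1}^J2^{-l-1}G_l\Bigr).
\]
On $[\tau_{l-1},\tau_l]$ we have $\Var_\tau\xi\le4^{-l}/3$, so $\psi'(2\Var_\tau\xi)\ge e^{-1/3}4^l/J\ge\tau_l$. Thus $\xi$ is admissible. The argument of $\Pi_K$ has expected squared norm at most $1/12$, so it lies in $K$ outside an event of probability $e^{-cn}$. As $n\to\infty$, the value of $\xi$ is
\[
(1+o(1))\sqrt n\sum_{l=1}^J2^{-l-1}\sqrt{\tau_l-\tau_{l-1}}\ge c\sqrt{Jn}.\qedhere
\]
\end{proof}

\section{Conclusion}

For smooth fields with isotropic increments on convex bodies, the best value of a stable algorithm is given by the convex program \eqref{eq:V}, over a wide range of stability constants. Up to universal factors, that value is an integral of the square root of local dimension. In this setting, the separation between algorithmic and global complexity is therefore described by a formula that applies to all stable algorithms at once.

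Three questions remain open. The upper bound and the geometric formula do not involve $n$, but our algorithm is shown to be stable only when $w$ is nearly of order $\sqrt n$; we do not know whether this restriction is necessary. The upper bound uses concentration of distances between replicas, so it does not cover all low-degree polynomial algorithms. Finally, on a nonconvex set our result gives only the upper bound for the convex hull, and we have no formula for that case.

\end{document}
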